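\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\newsec}[1]{\medskip\noindent{\bf #1.}~}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Ln}{\mathrm{Ln}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Boundary Programming of Spatial Patterns\\ in a Balanced Reaction-Diffusion Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the question whether boundary ports can create spatial patterns in a balanced reaction-diffusion network, we exhibit one network in which they can approximate every positive continuous pattern. It is a mass conserving mass action network with $38$ species, all actuated at the boundary, and $14$ reversible reactions of order at most five. The rate constants are arbitrary. So are the diffusion coefficients, provided that the two forms of each molecule diffuse equally fast and one strict inequality holds. On every smooth bounded domain of dimension at least two, time-independent boundary efforts make an approximation of the pattern the output of a unique, globally asymptotically stable steady state. A pattern with values in a fixed range and length scale $1/N$ is obtained to accuracy $\varepsilon$ with chemical potentials of order $\ln(N/\varepsilon)$ and power of order $N^2$. In the worst case over such patterns, no balanced mass action network can improve either order. With periodic efforts, the same network approximately tracks every positive continuous time-periodic pattern.
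\end{abstract}

\section{Introduction}
Since the work of Turing \cite{Turing}, reaction-diffusion systems have been the basic model for the emergence of spatial structure in chemistry and biology. They are now also a means of engineering such structure \cite{Scalise,Zadorin}. For $m$ species with concentrations $x$ on a spatial domain $M$, the model is
\begin{equation}\label{eq:RD}
\frac{\partial x}{\partial t}=D\Delta x+SJ(x),
\end{equation}
where $D$ is a positive diagonal matrix, $S$ is the stoichiometric matrix, and $J$ is the vector of mass action fluxes. If every fuel and waste product is counted among the species, thermodynamics requires the network to be \emph{balanced}: all fluxes vanish at some positive state \cite{SRJ}.

Seslija, van der Schaft and Scherpen \cite{SSS} formulated balanced reaction-diffusion networks as port-Hamiltonian systems that exchange free energy through $\partial M$. Assuming persistence, they showed that their compartmental model becomes spatially uniform when the boundary ports are closed. For the closed system \eqref{eq:RD} without boundary equilibria, see \cite{FellnerTang}. In \cite[Section 4]{SSSopen} they asked whether patterns can be generated by manipulating the boundary variables. The obstacles are evident. Diffusion erases the fine detail of boundary data, the boundary has one dimension less than the pattern, and all free energy has to diffuse in from outside.

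Particular patterns are known to arise in boundary-fed reactors \cite{Castets,Setayeshgar}. The constructions of general patterns that we know of use other resources. They adapt the kinetics to the pattern \cite{Scalise,Woolley}, use spatially varying coefficients or sources in the interior \cite{Vakulenko,Woolley}, or encode the pattern in the initial state \cite{Waves}. The recent Turing universal system of \cite{Cotler} also takes its program from the initial state. Thermodynamic constraints on maintaining a nonequilibrium state are studied in \cite{Horowitz,Liang}.

In this paper we give one explicit balanced network $\cN$ in which the boundary alone selects the pattern. The domain has dimension $n\ge2$, all species are actuated on $\partial M$, the rate constants are arbitrary, and the diffusion coefficients obey condition (D) of Section~\ref{sec:net}. Every positive continuous function on $M$ is then uniformly approximated by one component of a steady state that attracts all solutions, at an exponential rate independent of the pattern. For patterns with a fixed range and length scale $1/N$, accuracy $\varepsilon$ needs boundary chemical potentials $O(\ln(N/\varepsilon))$ and power $O(N^2)$ (Theorem~\ref{thm:main}). Time-periodic patterns can be tracked approximately (Theorem~\ref{thm:track}). Both cost bounds have the best worst-case order among all balanced mass action networks (Theorem~\ref{thm:lower}).

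The mechanism resembles holography. Fuel supplied at the boundary holds three molecules just \emph{below} a Turing threshold. There the medium is stable, but stationary waves of very short wavelength cross the whole domain. A fourth molecule responds to products of these waves and averages out their fast oscillations. Each pair of almost opposite waves leaves behind one prescribed Fourier mode, and a fifth molecule displays the result.

Several ingredients are borrowed. Writing a Fourier mode as a product of two exponential solutions is Calder\'on's device from inverse problems \cite{Calderon,SU}. Fuel in large excess \cite{Soloveichik,Rao} and the representation of a signal by a difference of concentrations \cite{Oishi} are standard. The stability proof uses the small-gain principle \cite{Zames}, and the fourth molecule obeys an equation of selection-migration type \cite{Henry}.

\newsec{Notation}
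$M\subset\mR^n$, $n\ge2$, is the closure of a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$. Its points are denoted by $\xi$. The supremum norm on $M$ is $\|\cdot\|$. For complex vectors, $K\cdot K'$ is bilinear. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $M$, the network, its rate constants and diffusion coefficients, and two fixed numbers $0<p_-<p_+$. The targets of length scale $1/N$, $N\ge 1$, form the set
\[
\cT_N=\big\{p\in C^2(\mR^n)\ \big|\ p_-\le p\le p_+,\ |\partial_ip|\le N,\ |\partial_i\partial_lp|\le N^2\ \text{for all } i,l\big\}.
\]

\section{Balanced Reaction-Diffusion Networks}

\newsec{Mass Action Kinetics}
The $j$-th reaction has complexes $\alpha_j,\alpha_j'\in\mathbb{Z}_{\ge0}^m$ and rate constants $\kappa_j^\pm>0$. Its flux is $J_j(x)=\kappa_j^+x^{\alpha_j}-\kappa_j^-x^{\alpha_j'}$, and $\alpha_j'-\alpha_j$ is the $j$-th column of $S$. For a balanced network we fix a positive $x^*$ with $J(x^*)=0$. The chemical potential is $\mu=\Ln(x/x^*)$, taken componentwise.

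\newsec{Boundary Ports}
Let $D=\mathrm{diag}(D_1,\dots,D_m)$. As in \cite{SSS}, the boundary effort and flow of \eqref{eq:RD} are
\[
e_b=\Ln(x/x^*)|_{\partial M},\qquad f_b=D\,\partial_\nu x|_{\partial M}.
\]
Our input is a smooth $e_b$, that is, positive Dirichlet data. Initial states are bounded and nonnegative. By standard parabolic theory \cite{Lunardi} there is a unique solution, which is nonnegative, smooth on $M$ for $t>0$, and depends continuously on the initial state. It exists as long as it stays bounded.

\newsec{Power}
Put $G_i(x_i)=x_i\ln(x_i/x_i^*)-x_i+x_i^*\ge0$. At a positive steady state $\bar x$,
\begin{equation}\label{eq:sub}
\Delta\sum_iD_iG_i(\bar x_i)=\sum_iD_i\frac{|\nabla\bar x_i|^2}{\bar x_i}
+\sum_jJ_j(\bar x)\ln\frac{\kappa_j^+\bar x^{\alpha_j}}{\kappa_j^-\bar x^{\alpha_j'}},
\end{equation}
and each term on the right is nonnegative. Integration shows that the supplied power $P$ equals the total dissipation. In particular,
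\begin{equation}\label{eq:power}
P:=\int_{\partial M}e_b\cdot f_b\ \ge\ \sum_i\int_MD_i\frac{|\nabla\bar x_i|^2}{\bar x_i}\dd\xi .
\end{equation}

\section{A Programmable Network}\label{sec:net}

\newsec{Stoichiometry}
The network $\cN$ contains five signal molecules $U,V,W,A,Y$, numbered $1,\dots,5$, each with two forms marked $+$ and $-$. It also contains fourteen fuel molecules with forms $F_j$ and $F_j'$. Reaction $j$ switches one signal molecule from a form $X$ to the other form $X'$,
\[
\mathsf{C}_j+X+F_j\ \rightleftharpoons\ \mathsf{C}_j+X'+F_j'.
\]
The switches and the catalysts $\mathsf C_j$ are listed in Table~\ref{tab}. The output is the concentration $x_{Y^+}$.

\begin{table}[ht]
\centering
\begin{tabular}{rll|cc}
$j$&$X\to X'$&$\mathsf C_j$&$\hat c_j^+$&$\hat c_j^-$\\ \hline
1&$U^-\to U^+$&$W^+$&$k^2$&0\\
2&$U^+\to U^-$&$W^-$&$k^2$&0\\
3&$V^-\to V^+$&$W^+$&$k^2$&0\\
4&$V^+\to V^-$&$W^-$&$k^2$&0\\
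5&$W^-\to W^+$&$U^++W^+$&$4gk^2$&0\\
6&$W^+\to W^-$&$V^++W^-$&$4gk^2$&0\\
7&$W^-\to W^+$&none&$k^2/2$&$k^2/2$\\
8&$A^-\to A^+$&none&$1/2$&$1/2$\\
9&$A^-\to A^+$&$A^+$&$2\Gamma(1-\beta)$&0\\
10&$A^-\to A^+$&$A^++W^++W^-$&$8\Gamma\beta$&0\\
11&$A^+\to A^-$&$A^-+W^++U^-$&$4\Gamma$&0\\
12&$A^+\to A^-$&$A^-+W^-+U^+$&$4\Gamma$&0\\
13&$Y^-\to Y^+$&$A^+$&$b(1+r)/2$&$b(1-r)/2$\\
14&$Y^+\to Y^-$&$A^-$&$b(1+r)/2$&$b(1-r)/2$
\end{tabular}
\caption{The network $\cN$. The last two columns are not part of the network. They are nominal fuel levels, which will be imposed from the boundary.}\label{tab}
\end{table}

Every reaction preserves the number of molecules. For any rate constants, $\cN$ is balanced: take $x^*$ equal to $1$ for the ten signal species, $\kappa_j^-$ for $F_j$, and $\kappa_j^+$ for $F_j'$. We make one assumption.

\begin{itemize}
\item[(D)] The two forms of each of the $19$ molecules have the same positive diffusion coefficient. These are $d_1,\dots,d_5$ for $U,V,W,A,Y$ and $d_j^F$ for the fuels. Moreover $d_1<d_2$.
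\end{itemize}

\newsec{Normalized Variables}
Let $T_1=\dots=T_4=\tau\in(0,1)$ and $T_5=p_-+p_+$. Write the concentrations of the two forms of signal molecule $i$ as $T_i(\sigma_i\pm q_i)/2$, and put $q=(u,v,w,a,y)$. Let $i(j)$ be the molecule switched by reaction $j$. Let $\Pi_j$ be the product of the $T_i$ over the signal molecules on its left side, counted with multiplicity. The right side gives the same product, and $\Pi_j\le C\tau$ for every $j$. Define
\begin{equation}\label{eq:c}
c_j^+=\frac{\kappa_j^+\Pi_j}{T_{i(j)}}\,x_{F_j},\qquad
c_j^-=\frac{\kappa_j^-\Pi_j}{T_{i(j)}}\,x_{F_j'},\qquad I_j=\frac{J_j}{T_{i(j)}} .
\end{equation}
Then $I_j$ is the mass action flux of $\mathsf C_j+X\rightleftharpoons\mathsf C_j+X'$, with rate constants $c_j^\pm$, at the concentrations $(\sigma_i\pm q_i)/2$. The system \eqref{eq:RD} becomes
\begin{equation}\label{eq:full}
\begin{split}
\partial_t\sigma_i&=d_i\Delta\sigma_i,\qquad \partial_tq_i=d_i\Delta q_i+\Phi_i(q,\sigma,c),\\
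\partial_tc_j^\pm&=d_j^F\Delta c_j^\pm\mp\kappa_j^\pm\Pi_jI_j(q,\sigma,c).
\end{split}
\end{equation}
Here $\Phi_i=2\sum_{i(j)=i}\pm I_j$, with the sign of the form $X'$. The $I_j$ and $\Phi_i$ are fixed polynomials, linear in $c$.

\newsec{Nominal Model}
If we set $\sigma=\mathbf 1$ and $c=\hat c$ from Table~\ref{tab}, the equations for $q$ read
\begin{equation}\label{eq:nom}
\begin{split}
\partial_tu&=d_1\Delta u+k^2(w-u),\\
\partial_tv&=d_2\Delta v+k^2(w-v),\\
\partial_tw&=d_3\Delta w+k^2\big(g(1-w^2)(u-v)-w\big),\\
\partial_ta&=d_4\Delta a+Q\,(1-a^2)-a,\qquad Q:=\Gamma w(u-\beta w),\\
\partial_ty&=d_5\Delta y+b(ra-y).
\end{split}
\end{equation}
For instance, reactions 9--12 contribute $\Gamma(1-a^2)\big[(1-\beta)+\beta(1-w^2)-(1-uw)\big]=Q(1-a^2)$. The exact equations for $q$ are \eqref{eq:nom} with the additional forcing
\begin{equation}\label{eq:h}
h=\Phi(q,\sigma,c)-\Phi(q,\mathbf 1,\hat c).
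\end{equation}

\section{Transmission of Boundary Data}

\newsec{The Turing Threshold}
Let
\[
H(\lambda)=\frac{(d_2-d_1)\lambda}{(1+d_1\lambda)(1+d_2\lambda)(1+d_3\lambda)} .
\]
On $(0,\infty)$ the function $\lambda H'/H=1-\sum_{i\le3}d_i\lambda/(1+d_i\lambda)$ has a negative derivative and runs from $1$ to $-2$. Hence $H$ has a unique maximum point $\lambda_0>0$, and $H''(\lambda_0)<0$. For $k\ge2$ we set
\[
g=\frac{1-k^{-2}}{H(\lambda_0)},\qquad\beta=\frac1{1+d_1\lambda_0}\in(0,1).
\]
This section concerns the linear system
\begin{equation}\label{eq:lin}
\begin{split}
\partial_tu&=d_1\Delta u+k^2(w-u)+f_1,\\
\partial_tv&=d_2\Delta v+k^2(w-v)+f_2,\\
\partial_tw&=d_3\Delta w+k^2\big(g\,\varsigma(\xi,t)(u-v)-w\big)+f_3 .
\end{split}
\end{equation}
A smooth real solution with $\varsigma\equiv1$ and $f\equiv0$ will be called a \emph{free wave}.

\newsec{Stability}
Let $\Lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ on $M$, let $d_*$ be the least diffusion coefficient, and put $\gamma=\min\{1/8,\,d_*\Lambda_1/2\}$. Given an initial time $t_0$, write
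\[
[f]=\limsup_{t\to\infty}\|f(t)\|,\qquad |f|_t=\sup_{t_0\le s\le t}e^{\gamma(s-t_0)}\|f(s)\| .
\]
We say that a linear equation with bounded forcing $f$ has \emph{gain} $\mathsf g$ if its solutions $X$ with zero boundary values satisfy
\[
[X]\le\mathsf g\,[f],\qquad |X|_t\le\mathsf g\,\big(\|X(t_0)\|+|f|_t\big).
\]
By Duhamel's formula, a bound $Be^{-2\gamma(t-s)}$ on the evolution operator in $L^\infty$ gives gain $B/\gamma$. Thus the heat equation with a coefficient $d\ge d_*$ has gain $C$. By the maximum principle, a scalar equation
\begin{equation}\label{eq:scalar}
\partial_tz=d\Delta z+\mathbf b(\xi,t)\cdot\nabla z-b_0(\xi,t)z+f,\qquad b_0\ge1,
\end{equation}
with continuous coefficients has gain $2$, and $[z]\le[f]/\inf b_0$.

\begin{lem}\label{lem:gain}
There is a constant $C_0\ge1$ such that \eqref{eq:lin} has gain $k^{C_0}$, for all $k\ge2$ and all measurable $\varsigma$ with $|\varsigma|\le1$.
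\end{lem}

\begin{proof}
It suffices to bound the evolution operator, so let $f=0$ and $t_0=0$. Put $X=e^{2\gamma t}(u,v,w)$ and $\varpi=1-2\gamma k^{-2}\ge1-k^{-2}/4$. Let $\mathsf G_i$ be the causal operator $k^2(\partial_t-d_i\Delta+k^2\varpi)^{-1}$ with zero initial and boundary values, and let $X_i^0=e^{t(d_i\Delta-k^2\varpi)}X_i(0)$. With $z=X_1-X_2$ we have
\[
X_1=X_1^0+\mathsf G_1X_3,\qquad X_2=X_2^0+\mathsf G_2X_3,\qquad X_3=X_3^0+g\mathsf G_3(\varsigma z),
\]
and therefore
\[
z=X_1^0-X_2^0+(\mathsf G_1-\mathsf G_2)X_3^0+g(\mathsf G_1-\mathsf G_2)\mathsf G_3(\varsigma z).
\]
On a Dirichlet mode with eigenvalue $k^2\lambda$, at time frequency $k^2\omega$, the symbol of $g(\mathsf G_1-\mathsf G_2)\mathsf G_3$ has modulus
\[
\frac{g(d_2-d_1)\lambda}{\prod_{i\le3}|\varpi+\ii\omega+d_i\lambda|}\le\frac{gH(\lambda)}{\varpi^3}\le\frac{1-k^{-2}}{1-\frac34k^{-2}}\le1-\frac1{4k^2}.
\]
By Plancherel's theorem and causality, this bounds its norm on $L^2(M\times(0,t))$ for every $t$. In the same way each $\mathsf G_i$ has norm at most $2$. We absorb the last term in the equation for $z$ and obtain
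\[
\|X\|_{L^2(M\times(0,\infty))}\le Ck^2\|X(0)\| .
\]

Each of the three Dirichlet heat kernels is at most $C\mathsf k_t$, where $\mathsf k_t$ is the heat kernel of $\mR^n$ with coefficient $\max_{i\le3}d_i$. The zero-order coefficients of the system are at most $Ck^2$. Iterating Duhamel's formula gives the pointwise bound $|X(t)|\le Ce^{Ck^2(t-s)}\,\mathsf k_{t-s}*|X(s)|$, with $X$ extended by zero. For $t\le k^{-2}$ this yields $\|X(t)\|\le C\|X(0)\|$. For larger $t$ we average over $s\in[t-k^{-2},t-k^{-2}/2]$ and use the Cauchy--Schwarz inequality, which yields $\|X(t)\|\le Ck^{n/2+3}\|X(0)\|$.
\end{proof}

\newsec{Synthesis of a Prescribed Field}
A \emph{mode system of size} $R\ge2$ is a sum
\[
Q_*(\xi,t)=\sum_{j=1}^L\re\big(z_je^{\ii\zeta_j\cdot\xi+2\ii\omega_jt}\big),\qquad z_j\in\mathbb C,\ \zeta_j\in\mR^n,\ \omega_j\in\mR,
\]
together with unit vectors $\theta_j\perp\zeta_j$, such that $L,|z_j|,|\zeta_j|\le R$ and $|\theta_j\pm\theta_l|\ge1/R$ for $j\ne l$. It is \emph{static} if all $\omega_j$ vanish. The next lemma is where the construction needs $n\ge2$.

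\begin{lem}\label{lem:fourier}
Let $0<\varepsilon\le1/2$, and let $Q_0$ be real, smooth on $\mR^n\times\mR$, and $t_p$-periodic in $t$. There is a mode system with $\omega_j\in(\pi/t_p)\mathbb Z$ and $|Q_0-Q_*|\le\varepsilon$ on $M\times\mR$. Its directions can avoid any given finite set. If $Q_0$ is independent of $t$, the system can be chosen static. If moreover $\|Q_0\|_{C^{n+1}(\mR^n)}\le B$ with $B\ge1$, its size can be taken at most $(B/\varepsilon)^C$.
\end{lem}

\begin{proof}
Multiply $Q_0$ by a fixed cutoff equal to $1$ on $M$, and expand it in a Fourier series in time and on a cube containing the support. Truncate the series with error $\varepsilon/2$. In the last case the coefficients are at most $CB(1+|\zeta|)^{-n-1}$. It then suffices to keep the $L\le CR_1^n$ terms with $|\zeta|\le R_1=CB/\varepsilon$.

Now rotate each $\zeta_j$ in the plane of the first two coordinates by an angle in $[0,\delta]$. For small $\delta\le1$ this changes the sum on $M$ by at most $\varepsilon/2$. In the last case $\delta=\varepsilon/(CBLR_1)$ will do. Let $\vartheta_j$ be the polar angle of the projection of the rotated vector to this plane; it may be chosen freely if the projection vanishes. Choose the rotations one after another so that the $\vartheta_j$ are $\delta/(4L)$ apart modulo $\pi$. This is possible because at each step the forbidden angles, including those from the given finite set, have measure at most $\delta/2$. The vectors $\theta_j=(-\sin\vartheta_j,\cos\vartheta_j,0,\dots,0)$ satisfy $|\theta_j\pm\theta_l|\ge\delta/(8L)$.
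\end{proof}

Near $\lambda_0$ we can write $H(\lambda)/H(\lambda_0)=1-\eta(\lambda)^2$, where $\eta$ is holomorphic, $\eta(\lambda_0)=0$ and $\eta'(\lambda_0)>0$. For a mode system, define
\[
\ell_j=\frac{\sqrt{1+2\ii\omega_j}}{\eta'(\lambda_0)},\qquad s_j=-\ii d_1\beta^2\ell_j,\qquad
Q_\flat(\xi)=\sum_j\frac{|z_j|\re s_j}{|s_j|}\cosh\Big(\frac{\re\ell_j}{\sqrt{\lambda_0}}\,\theta_j\cdot\xi\Big).
\]
The background $Q_\flat$ depends on neither $t$ nor $k$. Modes with $\omega_j=0$ do not contribute to it, since their $s_j$ is purely imaginary.

\begin{lem}\label{lem:wave}
Consider a mode system of size $R$, and let $C$ depend also on $\max_j|\omega_j|$. For $k\ge CR^2$ there are a free wave $(\bar u,\bar v,\bar w)$ and a real function $\chi$ such that $\bar Q:=k\bar w(\bar u-\beta\bar w)$ satisfies, on $M\times\mR$,
\begin{gather*}
|\bar u|+|\bar v|+|\bar w|+|\bar Q|\le R^C,\\
|\bar Q-Q_*-Q_\flat+d_4\Delta\chi|+|\chi|+|\nabla\chi|+|\partial_t\chi|\le R^C/k .
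\end{gather*}
The functions $\bar u,\bar v,\bar w,\chi$ are smooth, with $C^2(M)$ norms at most $k^C$. They are $2t_p$-periodic if all $\omega_j\in(\pi/t_p)\mathbb Z$, and independent of $t$ if the system is static.
\end{lem}

\begin{proof}
Put $\varpi_j=1+\ii\omega_jk^{-2}$. Let $\psi=e^{\ii\omega_jt+\ii K\cdot\xi}$, where $K\in\mathbb C^n$ and $K\cdot K=k^2\varpi_j\lambda$. Then $(\partial_t-d_i\Delta+k^2)\psi=k^2\varpi_j(1+d_i\lambda)\psi$. Hence the real part of any complex multiple of
\begin{equation}\label{eq:mode}
\Big(\frac1{\varpi_j(1+d_1\lambda)},\ \frac1{\varpi_j(1+d_2\lambda)},\ 1\Big)\psi
\end{equation}
is a free wave, provided that $gH(\lambda)=\varpi_j^2$. This equation reads $-\eta(\lambda)^2=(1+2\ii\omega_j)k^{-2}+O(k^{-4})$. By the inverse function theorem it has a root $\lambda_j=\lambda_0+\ii\ell_j/k+O(k^{-2})$, and for this root
\begin{equation}\label{eq:lag}
k\Big(\frac1{\varpi_j(1+d_1\lambda_j)}-\beta\Big)=s_j+O(1/k).
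\end{equation}
Since $\theta_j\perp\zeta_j$, two admissible wave vectors are $K_j^\pm=\pm k_j\theta_j+\zeta_j/2$, where
\[
k_j=\big(k^2\varpi_j\lambda_j-|\zeta_j|^2/4\big)^{1/2}=k\sqrt{\lambda_0}+\frac{\ii\ell_j}{2\sqrt{\lambda_0}}+O(R^2/k).
\]
Their imaginary parts are bounded, so the corresponding exponentials $\psi_j^\pm$ are bounded by $C$ on $M\times\mR$. Put $\psi_j=(z_j/s_j)^{1/2}(\psi_j^++\psi_j^-)$. Let $(\bar u,\bar v,\bar w)$ be the real part of the sum over $j$ of \eqref{eq:mode}, with $\lambda=\lambda_j$ and $\psi=\psi_j$. By \eqref{eq:lag},
\[
\bar Q=\frac12\sum_{j,l}\re\big(s_l\psi_j\psi_l+s_l\overline{\psi_j}\psi_l\big)+O(R^C/k).
\]
This proves the first bound.

Expand the sum into exponentials. The products $\psi_j^+\psi_j^-=e^{\ii\zeta_j\cdot\xi+2\ii\omega_jt}$ contribute exactly $Q_*$. The products $|\psi_j^\pm|^2=e^{\mp2(\im k_j)\theta_j\cdot\xi}$ contribute $Q_\flat+O(R^C/k)$. There are at most $8R^2$ other terms. Each has the form $\re(ze^{\ii\omega t+\ii K\cdot\xi})$ with $|z|\le CR$, $|\omega|+|\im K|\le C$ and
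\[
K=k\sqrt{\lambda_0}\,(\pm\theta_j\pm\theta_l)+O(R),
\]
where the two signs agree if $j=l$. For $k\ge CR^2$ it follows that $|K|\ge k\sqrt{\lambda_0}/(2R)$ and $|K\cdot K|\ge|K|^2/2$. Let $\chi$ be the sum of these terms with each $z$ replaced by $z/(d_4K\cdot K)$. Then their sum is $-d_4\Delta\chi$, and the second bound follows. All wave vectors are $O(k)$, and all time frequencies are integer combinations of the $\omega_j$. This gives the remaining assertions.
\end{proof}

\section{Reaction-Diffusion Dynamics}

\newsec{Inverting the Last Two Stages}
Let $p(\xi,t)$ be smooth on $\mR^n\times\mR$ with bounded derivatives, periodic in $t$ or independent of it, and with values in $[p_-,p_+]$. Put $\iota=2p_-/(3T_5)$, $r=1-\iota$, and
\begin{equation}\label{eq:inv}
y_0=\frac{2p}{T_5}-1,\qquad b=1+\frac1\iota\sup|(\partial_t-d_5\Delta)y_0|,\qquad
a_0=\frac1r\Big(y_0+\frac{(\partial_t-d_5\Delta)y_0}b\Big).
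\end{equation}
Then $(a_0,y_0)$ solves the last equation of \eqref{eq:nom}. Since $|y_0|\le1-3\iota$, we have $|a_0|\le(1-2\iota)/(1-\iota)<1$. Hence $\phi_0=\operatorname{artanh}a_0$ is bounded by $C$.

For $a=\tanh\phi$, the fourth equation of \eqref{eq:nom} becomes $\cA\phi=Q$, where
\[
\cA\phi:=\partial_t\phi-d_4\Delta\phi+2d_4\tanh\phi\,|\nabla\phi|^2+\tfrac12\sinh2\phi .
\]
The field that the waves must produce is therefore $Q_0:=\cA\phi_0$. The function $\tanh$ is increasing, and $\frac12\sinh2\phi$ has derivative at least $1$. It follows that, for any smooth $\phi$ and $\phi'$,
\begin{equation}\label{eq:comp}
z=\phi-\phi'\ \text{ solves an equation of the form \eqref{eq:scalar} with } f=\cA\phi-\cA\phi' .
\end{equation}

\newsec{The Full Network}
We now return to \eqref{eq:full}, which includes the reverse reactions and the depletion of the fuel.

\begin{prp}\label{prp}
Assume {\rm(D)}. There are constants $C_1,C_2$, independent of $p$, with the following property. Let $0<\varepsilon\le1/2$ and $k\ge\max\{C_1,b,1/\varepsilon\}$. Let $p$, a free wave $(\bar u,\bar v,\bar w)$ and a smooth function $\chi$ have a common period $t_*$. Suppose that $\bar Q=k\bar w(\bar u-\beta\bar w)$ and $\bar\phi=\phi_0+\chi$ satisfy
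\begin{equation}\label{eq:hyp}
|\bar u|,|\bar v|,|\bar w|,|\bar Q|\le k,\qquad|\chi|\le\varepsilon,\qquad|\cA\bar\phi-\bar Q|\le3\varepsilon\qquad\text{on }M\times\mR .
\end{equation}
Take $\rho=k^{-C_0-4}$, $\Gamma=k/\rho^2$ and $0<\tau\le k^{-C_2}$, and impose on $\partial M$
\begin{equation}\label{eq:bc}
q=(\rho\bar u,\rho\bar v,\rho\bar w,\tanh\bar\phi,y_0),\qquad\sigma=\mathbf1,\qquad c_j^\pm=\hat c_j^\pm+\tau .
\end{equation}
Then all solutions are global and bounded, and exactly one solution $\bar x$ is $t_*$-periodic. It is positive and Lyapunov stable, every solution satisfies $\|x(t)-\bar x(t)\|=O(e^{-\gamma t})$, and $|\bar x_{Y^+}-p|\le C\varepsilon$ on $M$ at all times. If the data \eqref{eq:bc} do not depend on $t$, then $\bar x$ is a steady state.
\end{prp}

\begin{proof}
The boundary concentrations given by \eqref{eq:bc} are positive, and $|\hat c|\le C\Gamma$. The constants $C$ in this proof are independent of $k$, $\tau$, $C_1$ and $C_2$. We take $C_2$ so large that $\tau\Gamma\le\rho^3$, and enlarge $C_1$ and $C_2$ when needed.

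\emph{Step 1: the fuel.} By (D), the total concentration of each of the $19$ molecules solves a heat equation. Its boundary value is constant, so it is bounded and converges uniformly to that value. As concentrations are nonnegative, every solution is global and bounded. Moreover $\sigma\to\mathbf1$, $|q_i|\le\sigma_i$, and $[c]\le C\Gamma$. The forcing of the fuel equations in \eqref{eq:full} is thus eventually at most $C\tau\Gamma$. The gain of the heat equation and \eqref{eq:h} give
\begin{equation}\label{eq:fuel}
[c-\hat c]+[h]\le C\tau\Gamma\le C\rho^3 .
\end{equation}

\emph{Step 2: the waves.} The difference $X=(u,v,w)-\rho(\bar u,\bar v,\bar w)$ vanishes on $\partial M$. It solves \eqref{eq:lin} with
\[
\varsigma=1-w^2,\qquad f=\big(h_1,\ h_2,\ h_3-gk^2\rho(\bar u-\bar v)w^2\big).
\]
For large $t$ we have $|\varsigma|\le1$ and $w^2\le C|X_3|+2\rho^2k^2$. Lemma~\ref{lem:gain} gives
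\[
[X]\le Ck^{C_0}\big(k^3\rho\,[X]+k^5\rho^3\big)=Ck^{-1}[X]+Ck\rho^2 .
\]
As $[X]$ is finite, $[X]\le Ck\rho^2$. Since $\bar Q=\Gamma\rho^2\bar w(\bar u-\beta\bar w)$, we conclude that
\begin{equation}\label{eq:Q}
[u],[v],[w]\le2\rho k,\qquad[Q-\bar Q]\le C\Gamma\rho k\,[X]\le Ck^3\rho\le1/k .
\end{equation}

\emph{Step 3: the output.} Put $\delta_0=1/(16k)$. From some time $t_1$ on, $|Q|\le2k$, $|h_4|\le1/8$ and $|a|\le1+\delta_0$. For $|a-1|\le\delta_0$ we then have
\[
Q(1-a^2)-a+h_4\le\tfrac38-\tfrac{15}{16}+\tfrac18<-\tfrac14 .
\]
On $\partial M$ we have $|a|<1-\delta_0$, because $|\bar\phi|\le C$. Compare $a$ with $\max\{1+\delta_0-(t-t_1)/4,\,1-\delta_0\}$, and do the same for $-a$. This shows that eventually $|a|\le1-\delta_0$. From then on $\phi=\operatorname{artanh}a$ satisfies
\begin{equation}\label{eq:phi}
\cA\phi=Q+\frac{h_4}{1-a^2},\qquad\phi=\bar\phi\ \text{ on }\partial M .
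\end{equation}
By \eqref{eq:comp}, \eqref{eq:hyp}, \eqref{eq:fuel} and \eqref{eq:Q}, $[\phi-\bar\phi]\le3\varepsilon+1/k+Ck\rho^3\le C\varepsilon$. Since $|\chi|\le\varepsilon$, also $[a-a_0]\le C\varepsilon$. Finally, $y-y_0$ solves \eqref{eq:scalar} with $b_0=b$ and $f=br(a-a_0)+h_5$, so $[y-y_0]\le C\varepsilon$. Therefore
\begin{equation}\label{eq:acc}
[x_{Y^+}-p]\le C\varepsilon .
\end{equation}

\emph{Step 4: contraction.} For a suitable $C$, we have shown that the values of every solution eventually stay in a compact subset of the convex open set
\[
\mathcal O=\big\{|u|,|v|,|w|<3\rho k,\ \ |a|<1-\delta_0/2,\ \ |y|<2,\ \ |c-\hat c|+\Gamma|\sigma-\mathbf1|<C\tau\Gamma\big\}.
\]
Consider two solutions with values in $\mathcal O$ on $[t_0,t]$, $t_0>0$. Mark the second by a prime, and denote differences by $\delta$. All differences vanish on $\partial M$. Let $E_0=\|\delta(q,\sigma,c)(t_0)\|$. On $\mathcal O$, \eqref{eq:h} gives
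\begin{equation}\label{eq:dh}
|h|\le C\tau\Gamma,\qquad|\delta h|\le C\big(\tau\Gamma|\delta q|+|\delta c|+\Gamma|\delta\sigma|\big).
\end{equation}
The gain of the heat equation yields $|\delta\sigma|_t\le CE_0$ and then
\begin{equation}\label{eq:dc}
|\delta c|_t\le CE_0+C\tau\big(|\delta c|_t+\Gamma|\delta q|_t\big).
\end{equation}
The triple $\delta(u,v,w)$ solves \eqref{eq:lin} with $\varsigma=1-w^2$. Its forcing is $\delta(h_1,h_2,h_3)$, plus the term $-gk^2(u'-v')(w+w')\delta w$ in the third equation. This term is at most $Ck^4\rho^2|\delta w|$ in modulus. It can be absorbed, because $k^{C_0+4}\rho^2=\rho$. Using also \eqref{eq:comp}, \eqref{eq:phi} and the equation for $y$, we obtain in turn
\begin{align*}
|\delta(u,v,w)|_t&\le Ck^{C_0}\big(E_0+|\delta h|_t\big),\\
|\delta a|_t\le|\delta\phi|_t&\le C\big(kE_0+\Gamma|\delta(u,v,w)|_t+k|\delta h|_t+k^2\tau\Gamma|\delta a|_t\big),\\
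|\delta y|_t&\le C\big(E_0+k|\delta a|_t+|\delta h|_t\big).
\end{align*}
As $\Gamma$ is a fixed power of $k$, these bounds and \eqref{eq:dh} combine to
\[
|\delta q|_t\le k^C\big(E_0+\tau|\delta q|_t+|\delta c|_t\big).
\]
We insert \eqref{eq:dc}. For $C_2$ large, all terms containing $\tau$ can be absorbed, and
\begin{equation}\label{eq:contr}
\|\delta(q,\sigma,c)(t)\|\le k^Ce^{-\gamma(t-t_0)}E_0 .
\end{equation}

\emph{Step 5: the attractor.} By \eqref{eq:contr}, any two solutions differ by $O(e^{-\gamma t})$. Apply this to $x(t)$ and $x(t+t_*)$. It follows that $x(t+lt_*)$ converges uniformly as the integer $l$ tends to infinity. The limit $\bar x$ is a $t_*$-periodic solution. It attracts all solutions, so it is unique. It is positive by the strong maximum principle, and \eqref{eq:acc} gives its accuracy. Its values lie in a compact subset of $\mathcal O$. By \eqref{eq:contr} and continuity, nearby solutions cannot leave $\mathcal O$ and stay close to $\bar x$, which is Lyapunov stability. If the data do not depend on $t$, every time shift of $\bar x$ is a $t_*$-periodic solution and hence equals $\bar x$.
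\end{proof}

\section{Pattern Generation and Its Cost}

\newsec{Stationary Patterns}
We can now state the main result.

\begin{thm}\label{thm:main}
Let $n\ge2$, and consider the network $\cN$ with arbitrary positive rate constants and with diffusion coefficients satisfying {\rm(D)}. There are $C,\gamma>0$ such that for all $N\ge1$, $p\in\cT_N$ and $0<\varepsilon\le1/2$, some smooth time-independent boundary effort $e_b$ has the following properties.
\begin{enumerate}
\item[(i)] The system \eqref{eq:RD} has exactly one nonnegative steady state $\bar x$, which is positive and Lyapunov stable. Every solution with a bounded nonnegative initial state is global, and $\|x(t)-\bar x\|=O(e^{-\gamma t})$.
\item[(ii)] $\|\bar x_{Y^+}-p\|\le\varepsilon$.
\item[(iii)] $\max_{\partial M}|e_b|\le C\ln(N/\varepsilon)$ and $P\le CN^2$.
\end{enumerate}
In particular, every positive continuous function on $M$ is a uniform limit of outputs of globally asymptotically stable steady states of $\cN$.
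\end{thm}

The prefactor in (i) may depend on the target, the accuracy and the initial state. The rate $\gamma$ does not.

\begin{proof}
It suffices to obtain accuracy $C\varepsilon$. Replace $p$ by its mollification at scale $\varepsilon/N$. This changes $p$ by at most $C\varepsilon$, keeps it in $\cT_N$, and bounds its $C^{n+5}$ norm by $(N/\varepsilon)^C$. In \eqref{eq:inv} we have $b\le CN^2$. The norms $\|\phi_0\|_{C^{n+3}}$ and $\|Q_0\|_{C^{n+1}}$ are at most $(N/\varepsilon)^C$.

Lemma~\ref{lem:fourier} gives a static mode system of size $R\le(N/\varepsilon)^C$ with $|Q_0-Q_*|\le\varepsilon$. Its background $Q_\flat$ is zero. Take the free wave and the function $\chi$ of Lemma~\ref{lem:wave}. For $k\ge R^C$ we have $\cA(\phi_0+\chi)=Q_0-d_4\Delta\chi+O\big((1+|\nabla\phi_0|^2)R^C/k\big)$, and so
\begin{equation}\label{eq:res}
|\cA\bar\phi-\bar Q|\le|Q_0-Q_*-Q_\flat|+\big(1+|\nabla\phi_0|^2\big)R^C/k .
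\end{equation}
Hence the hypotheses of Proposition~\ref{prp} hold when $k$ is a sufficiently large fixed power of $N/\varepsilon$. Take $\tau=k^{-C_3}$ with a constant $C_3\ge C_2$. This proves (i) and (ii). By \eqref{eq:c} and \eqref{eq:bc}, all boundary concentrations lie between $\tau^C$ and $\tau^{-C}$. Therefore $|e_b|\le C\ln(1/\tau)$, which is the first part of (iii) once $C_3$ is fixed.

We estimate $P$ species by species. The efforts of $F_j$ and $F_j'$ are constant on $\partial M$, and their total boundary flows are $\pm\int_MJ_j$. By \eqref{eq:c} and the choice of $x^*$, this pair supplies
\[
\ln\frac{\hat c_j^++\tau}{\hat c_j^-+\tau}\ \int_MT_{i(j)}I_j\dd\xi .
\]
For $j\le12$ this is at most $C\tau\Gamma\ln(1/\tau)$. For $j=13,14$ the logarithm is bounded and $|I_j|\le Cb$, so it is at most $CN^2$.

At the steady state $\sigma=\mathbf1$. If $\tilde q_i$ is the $i$-th function in \eqref{eq:bc}, the gradient estimate for the Dirichlet problem gives $\|\nabla q_i\|\le C(\|\Phi_i\|+\|\tilde q_i\|_{C^2(M)})$. For $i\le4$ this is at most $k^C$, with $C$ independent of $\tau$. These four molecules thus supply at most $\tau k^C\ln(1/\tau)$. For $i=5$ it is at most $CN^2$, and the efforts of $Y^\pm$ are bounded by $C$. Altogether $P\le CN^2+\tau k^C\ln(1/\tau)$, and the last term is at most $1$ for $C_3$ large.

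For the final assertion, approximate the given function by a smooth one and choose $p_\pm$ and $N$ accordingly.
\end{proof}

\newsec{Moving Patterns}
Time-dependent efforts give approximate output tracking. Here we make no claim about the cost.

\begin{thm}\label{thm:track}
Let $n$ and $\cN$ be as in Theorem~\ref{thm:main}. Let $p$ be positive, continuous and $t_p$-periodic on $M\times\mR$, and let $\varepsilon>0$. There is a smooth $2t_p$-periodic boundary effort for which all solutions with bounded nonnegative initial states converge, as $O(e^{-\gamma t})$, to one stable $2t_p$-periodic solution $\bar x$ with $|\bar x_{Y^+}-p|\le\varepsilon$ on $M\times\mR$.
\end{thm}

\begin{proof}
Choose $p_\pm$ so that $p_-<p<p_+$. By approximation we may assume that $p$ is as required for \eqref{eq:inv}, and it suffices to obtain accuracy $C\varepsilon$ for $\varepsilon\le1/2$. Apply Lemma~\ref{lem:fourier} to $Q_0$, and let $Q_\flat$ be the background of the resulting mode system. Apply the lemma again to $-Q_\flat$, using static modes whose directions are not parallel to the earlier ones. The union of the two systems is a mode system of some size $R$. Its background is still $Q_\flat$, so $|Q_0-Q_*-Q_\flat|\le2\varepsilon$. By Lemma~\ref{lem:wave} and \eqref{eq:res}, the conditions \eqref{eq:hyp} hold for all large $k$. Proposition~\ref{prp} with $t_*=2t_p$ completes the proof.
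\end{proof}

\newsec{Lower Bounds}
The orders in Theorem~\ref{thm:main}(iii) cannot be improved by choosing another network.

\begin{thm}\label{thm:lower}
Let $n\ge2$. Consider any balanced mass action network with positive diffusion coefficients, and any species $i$. There are $c_0,C,\varepsilon_0>0$ such that for all $N\ge C$ and $0<\varepsilon\le\varepsilon_0$, some $p\in\cT_N$ has the following property. Every positive steady state with $\|\bar x_i-p\|\le\varepsilon$ satisfies
\[
\max_{\partial M}|e_b|\ge c_0\ln(N/\varepsilon)-C,\qquad P\ge c_0N^2 .
\]
\end{thm}

\begin{proof}
Let $a_*=\min\{1/2,(p_+-p_-)/4\}$ and $\varepsilon_0=a_*/8$. The function
\[
p(\xi)=\frac{p_-+p_+}2+a_*\sin(N\xi_1)+4\varepsilon\sin\frac{N\xi_2}{\sqrt{8\varepsilon}}
\]
belongs to $\cT_N$. Fix a closed coordinate cube $M'$ in the interior of $M$. On lines in the $\xi_1$ direction, $\bar x_i$ changes by at least $a_*$ between consecutive extrema of $p$, which are $\pi/N$ apart. By the Cauchy--Schwarz inequality, $\int_{M'}|\partial_1\bar x_i|^2\ge N^2/C$. Since $\bar x_i\le p_++1$, the bound on $P$ follows from \eqref{eq:power}.

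On a line in the $\xi_2$ direction, take four consecutive extrema of $p$ in $M'$. Their spacing is $\pi\sqrt{8\varepsilon}/N$. The third difference of $p$ at these points has modulus $32\varepsilon$, so that of $\bar x_i$ has modulus at least $24\varepsilon$. Hence $|\partial_2^3\bar x_i|\ge N^3\varepsilon^{-1/2}/C$ somewhere in $M'$.

Put $E=\max_{\partial M}|e_b|$. By \eqref{eq:sub}, $\sum_lD_lG_l(\bar x_l)$ is subharmonic. It is at most $Ce^{2E}$ on $\partial M$, and $G_l(x_l)\ge x_l-C$. Thus $\|\bar x\|\le Ce^{2E}$. The interior gradient estimate bounds $\nabla z$ by the suprema of $z$ and $\Delta z$ on a larger set. We apply it on nested sets to $\bar x$ and to its first and second derivatives, using that $\Delta\bar x$ is a polynomial in $\bar x$. This gives $|\partial_2^3\bar x_i|\le Ce^{CE}$ on $M'$. Comparing the two bounds proves the estimate on $E$.
\end{proof}

\begin{rmk}
The lower bound on $P$ uses only the diffusive dissipation of the output species, which is present however the pattern is maintained. In the worst case over $\cT_N$, actuating $\cN$ at the boundary therefore loses at most a constant factor in power against actuation in the interior.
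\end{rmk}

\begin{rmk}\label{rmk:iso}
Some balanced networks cannot be programmed at any cost. Suppose that each reaction converts one molecule of a species $i$ into one molecule of a species $l$, with arbitrary catalysts. Its flux is a positive multiple of $e^{\mu_i}-e^{\mu_l}$, so $\sum_ie^{-\mu_i}(SJ)_i\ge0$. At a positive steady state this means $\sum_iD_ix_i^*(\Delta\mu_i+|\nabla\mu_i|^2)\le0$. Testing with the square of a cutoff gives $\int_{M'}|\nabla\mu_i|^2\le C$, independently of $e_b$. For large $N$ this excludes the targets in the last proof. The coupling of each switch in $\cN$ to a fuel conversion removes this obstruction.
\end{rmk}

\section{Chemical Example}
Take $d_1=1/5$, $d_2=1$ and $d_3=1/2$. Then $\lambda_0=1$, $H(\lambda_0)=2/9$ and $\eta'(\lambda_0)=\sqrt{11}/6$. The fuel levels of Table~\ref{tab} are determined by $g=\frac92(1-k^{-2})$ and $\beta=5/6$. A static mode has
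\[
k_j=k+\frac{3\ii}{\sqrt{11}}+O(R^2/k),\qquad s_j=-\frac{5\ii}{6\sqrt{11}} .
\]
Its carrier has wavelength about $2\pi/k$, while its penetration depth tends to $\sqrt{11}/3$ as $k\to\infty$. Under pure diffusion, boundary data of that wavelength would penetrate only to depth $1/k$. The imaginary number $s_j$ describes a spatial phase lag of order $1/k$ between $u$ and $w$, and reactions 9--12 detect this lag.

\section{Concluding Observations}
Detailed balance does not by itself restrict the stable output patterns of a reaction-diffusion network with open boundary ports. In dimension at least two, one network approximates all of them, with optimal orders of effort and power. Since the steady state attracts every initial state, the same medium can be rewritten by changing its boundary values.

The construction is not a laboratory recipe. The boundary concentrations and the carrier wavenumber range over powers of $N/\varepsilon$ whose exponents we have not optimized, and the fuel levels must be set precisely. We do not know whether the same costs can be reached with bimolecular reactions, with all diffusion coefficients equal, or with only a few actuated species. We have not treated the compartmental model of \cite{SSS}.

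Theorem~\ref{thm:main} and Remark~\ref{rmk:iso} show that the answer to the question of \cite{SSSopen} depends on the network. A stoichiometric characterization of the programmable networks remains open.

\end{document}
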